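# Optimal rates for common solutions of nonlinear problems with computational errors in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how fast an algorithm can approximate a common solution of a zero problem for the sum of two monotone mappings, an equilibrium problem and a fixed point problem, when the forward-backward step is inexact. The space is $\mathbb R^d$ with $d\ge2$ fixed, a bound $R$ on the distance to the solution set is given, and only operator evaluations are counted, a power of the fixed point mapping counting as one. With errors of norm at most $\eta\le\varepsilon/4$, the worst-case number of steps needed to reach a residual $\varepsilon\le R/64$ has order $\log(R/\varepsilon)+(R\eta/\varepsilon^2)^{d-1}$. With summable errors of known norms, one algorithm converges to the nearest common solution with residual $o(n^{-d/(2d-2)})$, and no deterministic algorithm guarantees a better rate.

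*Keywords:* Computational error, equilibrium problem, monotone mapping, fixed point, oracle complexity.

*2020 MSC:* 65J15, 47J25, 90C60.

## 1. Introduction and Preliminaries

Throughout, $H=\mathbb R^d$ with $d\ge2$, and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection and $\mathbb B(c,\rho)$ for a closed Euclidean ball. We put
$$\gamma=\frac{d}{2d-2}.$$

Following Qihou [18], we call $T:C\to C$ an *asymptotically $\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, if there are numbers $k_n\ge1$ tending to $1$ with
$$\|T^nx-T^ny\|^2\le k_n\|x-y\|^2+\kappa\|(I-T^n)x-(I-T^n)y\|^2,\quad x,y\in C,\ n\ge1. \tag{1.1}$$
Taking square roots shows that $T$ is Lipschitz with constant $L=(\sqrt{k_1}+\sqrt\kappa)/(1-\sqrt\kappa)$. Its fixed point set $\operatorname{Fix}(T)$ is closed and convex [12].

A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
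$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad x,y\in C.$$
Let $A$ be such a mapping, let $B$ be maximal monotone with domain in $C$, and fix $r\in(0,2\alpha)$. The resolvent $J_r=(I+rB)^{-1}$ and the forward-backward mapping $S=J_r(I-rA)$ are nonexpansive, and $\operatorname{Fix}(S)=(A+B)^{-1}(0)$.

Let $F:C\times C\to\mathbb R$ satisfy the usual conditions: for all $x,y,z\in C$,

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(F)=\{x\in C:F(x,y)\ge0\text{ for all }y\in C\}$ and fix $s>0$. For each $x\in H$, exactly one point $z=T_sx\in C$ satisfies $sF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_s$ is nonexpansive and $\operatorname{Fix}(T_s)=EP(F)$; see [2, 5].

We assume that the closed convex set $\Omega=\operatorname{Fix}(T)\cap(A+B)^{-1}(0)\cap EP(F)$ is nonempty. It is the zero set of the continuous *residual*
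$$\operatorname{Res}(x)=\max\{\|x-Sx\|,\ \|x-T_sx\|,\ \|x-Tx\|\},\quad x\in C.$$

Bin Dehaish, Bakodah, Latif and Qin [1] adapted the shrinking projection method of [20] to this problem. They form a point $y_n$ from a forward-backward step with error $e_n$, a resolvent of $F$ and the power $T^n$. They then project $x_1$ onto
$$C_{n+1}=\{\lambda\in C_n:\|y_n-\lambda\|\le\|x_n-\lambda\|+(\sqrt{k_n}-1)\Theta_n+\sqrt{k_n}\|e_n\|\}, \tag{1.2}$$
where $\Theta_n=\sup_{q\in\Omega}\|x_n-q\|$. Their theorem asserts convergence to $P_\Omega x_1$, without a rate, when $\Omega$ is bounded and $\sum\|e_n\|<\infty$.

Contrary to what is stated in [1], the sets (1.2) need not be convex. For example, $\|(2,0)-\lambda\|\le\|\lambda\|+1$ holds at $(0,\pm3/2)$ and fails at the origin. An inexact step excludes only the inside of one sheet of a hyperboloid, whereas an exact step excludes a half-space. We use no result of [1]. Our question is how much this loss must cost, whatever the algorithm.

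An *algorithm* is given $d,\alpha,\kappa,\{k_n\},r,s$, a point $x_1\in C$, and a number $R>0$ with $\operatorname{dist}(x_1,\Omega)\le R$. In its $n$th *step* it selects $v_n\in C$ and receives
$$J_r(v_n-rAv_n+e_n)\qquad\text{and}\qquad\|e_n\|. \tag{1.3}$$
In the same step it may make one exact evaluation of $P_C$, one of $T_s$, and three of powers of $T$ with arbitrary exponents. It then names a point $x_{n+1}\in C$. All earlier answers may be used, and arithmetic is free. The errors may depend on the queries. The numbers $\Theta_n$ are not supplied; they do not occur in the method of [1, Corollary 2.2], where $T=I$.

For one exactly evaluated nonexpansive mapping, Huang, Khachiyan and Sikorski [8] reach residual $\varepsilon$ with $O(d\log(R/\varepsilon))$ evaluations. For general Lipschitz self-mappings of a cube, the order is $\varepsilon^{-(d-1)}$ [4, 7]. Ibaraki and Saejung [9] study the limiting behavior of shrinking projections with nonsummable errors. For one inexactly evaluated nonexpansive mapping on a normed space, Lee [13, Theorem 2] recently showed that $N$ steps of the dual Halpern iteration give a residual of at most
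$$\frac{8R}{N+4}+4\sum_{n=1}^{N}\frac{\|e_n\|}{N-n+3}. \tag{1.4}$$
In convex minimization, Singer and Vondrák [19] prove high-dimensional lower bounds for erroneous function values. Kerger, Molinaro, Jiang and Basu [11] show that cutting-plane methods tolerate inexact normals, provided the error times $R$ is small compared with the inradius of the feasible set. In our setting, the analogous regime is $R\eta=O(\varepsilon^2)$, where $\eta$ bounds the errors.

We give matching bounds on both sides of this threshold. For $\varepsilon\le R/64$ and $0\le\eta\le\varepsilon/4$, the optimal number of steps has order
$$\log\frac R\varepsilon+\Big(\frac{R\eta}{\varepsilon^2}\Big)^{d-1}. \tag{1.5}$$
Under the summability hypothesis of [1], the optimal deterministic rate is $\operatorname{Res}(x_n)=o(n^{-\gamma})$. The upper bounds do not need $\Omega$ to be bounded, and their constants depend on $d,\kappa,k_1$. The lower bounds are proved for $\alpha=r=s=1$, with $B=0$, $T=I$ and one fixed bifunction. We know of no earlier matching bounds in either error model.

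The lower bounds use the resisting oracle technique of [16]. The upper bounds combine the center of gravity method [14, 17] with a subdivision of space. Search with cone-shaped hints was considered in the plane in [3], with path length as the cost.

We will use two geometric lemmas.

**Lemma 1.1** ([6, 10]). *Let $W\subset\mathbb R^d$ be compact and convex with nonempty interior.*

*(a) A half-space whose boundary passes through the centroid of $W$ contains at most $2/3$ of the volume of $W$.*

*(b) If $W$ lies in a ball of radius $2\rho$ and contains no ball of radius greater than $\tau$, then $\operatorname{vol}W\le(4d)^d\tau\rho^{d-1}$.*

Part (a) follows from Grünbaum's bound $1-1/e$. Part (b) holds because, by John's theorem, $W$ contains an ellipsoid whose $d$-fold dilate about its center contains $W$.

The next lemma is a discrete form of the standard cone criterion for Lipschitz graphs; see [15, Chapter 15].

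**Lemma 1.2.** *Let $0<\rho\le R$, and let the points of $Y\subset\mathbb B(0,5R)$ be at least $\rho$ apart. Suppose that a $k$-dimensional subspace $V$ satisfies $\operatorname{dist}(y-z,V)\le\frac78\|y-z\|$ for all $y,z\in Y$. Then $|Y|\le(81R/\rho)^k$.*

*Proof.* The projections of the points onto $V$ are at least $\rho/8$ apart and lie in a $k$-dimensional ball of radius $5R$. Compare volumes. □

## 2. Main results

Write points of $H$ as $(t,h)\in\mathbb R^{d-1}\times\mathbb R$. A *model problem* is one with
$$C=H,\quad B=0,\quad T=I,\quad F\big((t,h),(t',h')\big)=h(h'-h),\quad\alpha=r=s=1,\quad x_1=0.$$
Only $A$ is unknown. Conditions (A1)–(A4) hold, and $T_1(t,h)=(t,h/2)$. Receiving (1.3) amounts to receiving $Av_n-e_n$ and $\|e_n\|$.

All our examples have the form
$$A(t,h)=\tfrac12\big(M(t),\,h-\psi(t)\big),\quad\text{where } U(t)=\big(t-M(t),\,\psi(t)\big)\text{ is nonexpansive}. \tag{2.1}$$
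Since $(I-2A)(t,h)=U(t)$, such an $A$ is $1$-inverse-strongly monotone. Moreover,
$$\operatorname{Res}(t,h)\ge\tfrac12\max\{|h-\psi(t)|,|h|\}\ge\tfrac14|\psi(t)|. \tag{2.2}$$

**Theorem 2.1.** *Let $0<\varepsilon\le R$ and $0\le\eta\le\varepsilon/4$. Suppose that a possibly randomized algorithm achieves $\operatorname{Res}(x_{N+1})\le\varepsilon$ with probability at least $1/2$, for every model problem with $\operatorname{dist}(0,\Omega)\le R$ and all errors with $\|e_n\|\le\eta$. Then*
$$N\ge\max\Big\{\frac12\Big(\frac{R\eta}{36\varepsilon^2}\Big)^{d-1}-1,\ \ \log_2\frac R\varepsilon-5\Big\}.$$

*Proof.* For the first bound we may assume $\eta>0$. Put $\rho=18\varepsilon^2/\eta$ and $\sigma=\eta^2/(9\varepsilon^2)\le1$, so that $\sigma\rho=2\eta$ and $\sqrt\sigma\rho=6\varepsilon$. Let $\pi$ be the projection of $\mathbb R^{d-1}$ onto its ball of radius $\rho$ about the origin. For $\|a\|\le R$, define
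$$M(t)=\sigma\pi(t-a),\qquad\psi(t)=\sqrt\sigma\,\|\pi(t-a)\|.$$
With $\Delta=\pi(t-a)-\pi(t'-a)$, firm nonexpansiveness of $\pi$ gives
$$\|U(t)-U(t')\|^2\le\|t-t'\|^2+(-2\sigma+\sigma^2+\sigma)\|\Delta\|^2\le\|t-t'\|^2.$$
Thus (2.1) defines a model problem, and $\Omega=\{(a,0)\}$.

At a query $v=(t,h)$, use the error $e=(M(t)/2,0)$, whose norm is at most $\eta$. Outside the cylinder $\{\|t-a\|<\rho\}$ we have
$$Av-e=\tfrac12(0,h-6\varepsilon),\qquad\|e\|=\eta, \tag{2.3}$$
and $\operatorname{Res}(v)\ge3\varepsilon/2$ by (2.2). The answers (2.3) do not depend on $a$.

Let $P$ be a maximal $2\rho$-separated subset of $\{\|a\|\le R\}$. Then $|P|\ge(R/(2\rho))^{d-1}$, and the corresponding cylinders are disjoint. By averaging, we can fix the random choices of the algorithm so that it succeeds for at least half of the points of $P$.

Run this algorithm with the answers (2.3). Its $N$ queries and its output meet at most $N+1$ cylinders. For every other $a\in P$, this run is the true run, and it fails. Hence $N+1\ge|P|/2$, which is the first bound.

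Next, take $e_n=0$ and $\psi=0$. Let $M(t)$ have as first coordinate the projection of $t^{(1)}-a$ onto $[-4\varepsilon,4\varepsilon]$, and let its other coordinates be zero. Here $a$ ranges over the multiples of $8\varepsilon$ in $[0,R]$, of which there are at least $R/(8\varepsilon)$. Again (2.1) holds, and $\operatorname{dist}(0,\Omega)=a\le R$.

Outside the slab $\{|t^{(1)}-a|<4\varepsilon\}$, the residual is at least $2\varepsilon$, and a given query has only two possible answers. These answers generate a binary tree with fewer than $2^{N+1}$ queries and outputs. A successful run first enters its slab at one of these points, and the slabs are disjoint. Averaging as before gives $2^{N+1}\ge R/(16\varepsilon)$. □

For summable errors, a single example defeats a given algorithm infinitely often.

**Theorem 2.2.** *Let $R=1$, and let $\{\omega_n\}$ be a positive sequence tending to zero. For every deterministic algorithm there are a model problem, with $\Omega$ a single point of the unit ball, and errors with $\sum\|e_n\|\le1$, such that*
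$$\operatorname{Res}(x_{n+1})\ge\omega_n\,n^{-\gamma}\quad\text{for infinitely many }n.$$

*Proof.* First, we fix the scales. Start from $N_0=0$ and $\rho_0=\sigma_0=1$, and put
$$\rho_i=\frac{\rho_{i-1}}{16}(N_i+1)^{-\frac1{d-1}},\qquad\sigma_i=\frac{\sigma_{i-1}}{16}(N_i+1)^{-\frac{d-2}{d-1}},\qquad b_i=3\cdot2^{-i}\sqrt{\sigma_i}\,\rho_i .$$
The number $b_i$ equals $(N_i+1)^{-\gamma}$ times a positive factor determined by the earlier choices. We can therefore choose integers $N_i>N_{i-1}$ successively so that
$$b_i\ge4\omega_{N_i}N_i^{-\gamma}. \tag{2.4}$$
Note also that $\sum_{i\ge1}\sigma_i\le1/15$ and $N_i\sigma_i\rho_i\le256^{-i}$.

Let $a_0=0$, and let $a_1,a_2,\ldots\in\mathbb R^{d-1}$ be any points with $\|a_i-a_{i-1}\|\le\rho_{i-1}/2$. Then
$$\mathbb B(a_i,4\rho_i)\subset\mathbb B(a_{i-1},\rho_{i-1}). \tag{2.5}$$
Set $\chi_0\equiv1$. For $i\ge1$, write $\tau_i=\|t-a_i\|$ and define
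$$m_i(t)=\min\{(\tau_i-\rho_i)_+,3\rho_i\}\frac{t-a_i}{\tau_i},\qquad\chi_i(t)=\min\{1,(3-\tau_i/\rho_i)_+\},$$
with $m_i(a_i)=0$. Put
$$M=\sum_{i\ge1}\sigma_i\chi_{i-1}m_i,\qquad\psi=\sum_{i\ge1}2^{-i}\sqrt{\sigma_i}\,\|m_i\|.$$

Next, we show that the mapping $U$ in (2.1) is nonexpansive. Both series converge uniformly, so we may truncate them at a common index. Then $U$ is Lipschitz and is smooth off finitely many spheres. It suffices to prove $\|DU(t)\nu\|\le1$ for each $t$ off these spheres and each unit vector $\nu$.

The matrix $Dm_i$ is symmetric. Its radial eigenvalue is $1$ for $\rho_i<\tau_i<4\rho_i$ and $0$ elsewhere, and its other eigenvalues equal $\|m_i\|/\tau_i$. Hence $0\le Dm_i\le I$, and $Dm_i\ge\frac12I$ when $2\rho_i<\tau_i<3\rho_i$. By (2.5), $\chi_{i-1}=1$ when $\tau_i\le4\rho_i$.

Put $q_i=\sigma_i\chi_{i-1}\langle Dm_i\nu,\nu\rangle$ and $Q=\sum q_i\le1/15$. We have $DM\nu=X+Y$, where
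$$X=\sum_{i\ge1}\sigma_i\chi_{i-1}Dm_i\nu,\qquad Y=\sum_{i\ge2}\sigma_i\langle\nabla\chi_{i-1},\nu\rangle m_i.$$
The symmetric matrix defining $X$ lies between $0$ and $I/15$. Thus $\langle X,\nu\rangle=Q$ and $\|X\|^2\le Q/15$.

If the $i$th term of $Y$ is nonzero, then $2\rho_{i-1}<\tau_{i-1}<3\rho_{i-1}$, so $q_{i-1}\ge\sigma_{i-1}/2$. The norm of that term is at most
$$\frac{3\sigma_i\rho_i}{\rho_{i-1}}\le\frac{3\sigma_{i-1}}{256}\le\frac{q_{i-1}}8.$$
It follows that $\|Y\|\le Q/8$.

The gradient of $\|m_i\|$ is the radial unit vector for $\rho_i<\tau_i<4\rho_i$ and is zero elsewhere. Hence $\sigma_i\langle\nabla\|m_i\|,\nu\rangle^2\le q_i$, and the Cauchy–Schwarz inequality gives $\langle\nabla\psi,\nu\rangle^2\le Q/3$. Altogether,
$$\|DU\nu\|^2\le1-2Q+\frac Q4+\frac{2Q}{15}+\frac{Q^2}{32}+\frac Q3\le1.$$

So (2.1) defines a model problem. The balls (2.5) shrink to a point $a$ with $\|a\|\le1$. Every $m_i$ vanishes at $a$, and $\psi$ vanishes nowhere else. Therefore $\Omega=\{(a,0)\}$.

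Finally, we choose the centers. Suppose that $a_1,\dots,a_{i-1}$ are fixed. During the steps $N_{i-1}<n\le N_i$, answer a query $v_n=(t,h)$ by announcing
$$Av_n-e_n=\frac12\Big(\sum_{1\le j<i}\sigma_j\chi_{j-1}(t)m_j(t),\ \ h-\sum_{1\le j<i}2^{-j}\sqrt{\sigma_j}\|m_j(t)\|-\sum_{j\ge i}b_j\Big)$$
and $\|e_n\|=\frac32\sigma_i\rho_i\chi_{i-1}(t)$. These answers involve only centers that are already fixed.

Consider the balls of radius $4\rho_i$ about the $t$-components of these queries and of $x_{N_i+1}$. There are at most $N_i+1$ of them, and $(N_i+1)(4\rho_i)^{d-1}=(\rho_{i-1}/4)^{d-1}$. They cannot cover $\mathbb B(a_{i-1},\rho_{i-1}/2)$. Choose $a_i$ in this ball and outside all of them.

Whatever the later centers are, (2.5) shows that $\|m_j\|=3\rho_j$ and $\chi_j=0$ at each of these points, for every $j\ge i$. The answers are therefore correct for the final mapping $A$, with
$$e_n=\big(\tfrac12\sigma_i\chi_{i-1}(t)m_i(t),\,0\big).$$
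We obtain $\sum\|e_n\|\le\frac32\sum_{i\ge1}256^{-i}\le1$. By (2.2), $\operatorname{Res}(x_{N_i+1})\ge b_i/4$, and (2.4) completes the proof. □

We now show that both lower bounds are attained. The main tool is a search rule that needs only cuts of hyperbolic shape.

**Lemma 2.3.** *Let $0<\delta\le R$ and $0\le\theta\le1/2$. There is a deterministic rule which proposes points $\xi_1,\xi_2,\ldots\in\mathbb B(0,5R)$, receives an arbitrary unit vector $u_i$ after each proposal, and halts after at most*
$$K_d\Big(\log\frac{2R}\delta+\Big(\frac{\theta R}\delta\Big)^{d-1}\Big)$$
*proposals, where $K_d$ depends only on $d$. When it halts, no $p\in\mathbb B(0,R)$ satisfies*
$$\langle u_i,p-\xi_i\rangle\le\theta\|p-\xi_i\|-\delta \tag{2.6}$$
*for every $i$.*

*Proof.* In this proof, $\lesssim$ hides factors depending only on $d$. Increasing $\theta$ if necessary, assume $\theta\ge\delta/(4R)$. At each moment let
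$$f(y)=\max_i\{\langle u_i,y-\xi_i\rangle-\theta\|y-\xi_i\|\},\qquad f_c(y)=\max_i\{\langle u_i,y-\xi_i\rangle-\theta\|c-\xi_i\|\},$$
where $i$ runs over the answers received so far and an empty maximum is $-\infty$. Both functions are nondecreasing in time. After the first answer, $f_c$ is convex and $1$-Lipschitz, and
$$|f_c(y)-f(y)|\le\theta\|y-c\|. \tag{2.7}$$

*Step 1. The rule.* It works through the levels $\rho=2^{-\ell}R$, $\ell=0,\dots,\ell^*$, where $\ell^*$ is the first index with $4\theta\rho\le\delta$. At every level, $\theta\rho\ge\delta/8$.

At level $\rho$, take as *centers* a maximal $\rho$-separated subset of $D_\rho=\mathbb B(0,R+2\rho)$. The balls $\mathbb B(c,\rho)$ cover $D_\rho$, and $\mathbb B(c,2\rho)\subset D_{2\rho}\subset\mathbb B(0,5R)$. Call a center $c$ *active* if some $y\in\mathbb B(c,\rho)$ has $f(y)\le-4\theta\rho$, and call such a $y$ a *witness*. An inactive center stays inactive. Put
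$$W_c=\{z\in\mathbb B(c,2\rho):f_c(z)\le-2\theta\rho\}.$$
For a witness $y$ of $c$, (2.7) gives
$$f_c(y)\le-3\theta\rho,\qquad\mathbb B(y,\theta\rho)\subset W_c. \tag{2.8}$$

To *probe* an active center $c$ is to propose the centroid $\xi$ of $W_c$. After the answer $u$, every $z$ remaining in $W_c$ satisfies $\langle u,z-\xi\rangle\le\theta\|c-\xi\|-2\theta\rho\le0$. By Lemma 1.1(a), a probe multiplies $\operatorname{vol}W_c$ by at most $2/3$.

A level consists of two passes through the centers.

1. In the first pass, which is omitted at level $0$, each center is probed $m$ times, or until it is inactive if that happens sooner. The integer $m=m(d)$ is fixed in Step 3.
2. In the second pass, each center in turn is probed until it is inactive.

At the end of the level,
$$f>-4\theta\rho\quad\text{on }D_\rho. \tag{2.9}$$
At level $\ell^*$ this gives the last assertion of the lemma. It remains to count the probes.

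*Step 2. At the start of a level $\ell\ge1$, the number of active centers is $\lesssim2^{\ell(d-1)}$.*

Choose a witness for each active center. The centers are $\rho$-separated, so we can retain a proportion of them, bounded below in terms of $d$, whose witnesses are at least $32\rho$ apart.

Let $y$ be a retained witness. By (2.9) for the preceding level, some term in the maximum defining $f(y)$ exceeds $-8\theta\rho$. Let $u_y$ be its unit vector. At any other retained witness $z$, the same term is at most $-4\theta\rho$. Subtracting, we get
$$\langle u_y,z-y\rangle\le\theta\|z-y\|+4\theta\rho\le\tfrac9{16}\|z-y\|.$$
Divide the unit sphere into $\lesssim1$ sets of diameter at most $1/4$. If $u_y$ and $u_z$ lie in the same set and $u$ is a fixed point of that set, the inequality and its counterpart for $u_z$ give $|\langle u,z-y\rangle|\le\frac{13}{16}\|z-y\|$. Lemma 1.2 with $V=u^\perp$ proves the claim.

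*Step 3. At the start of the second pass, the number of active centers is $\lesssim2^{\ell(d-2)}$.*

This is clear for $\ell=0$, so let $\ell\ge1$. Suppose that $\mathbb B(z,\tau)\subset W_c$ at the start of the level. Testing the points $z+\tau u_i$ gives $f_c(z)\le-2\theta\rho-\tau$, and hence $f(z)\le-\tau$. By (2.9) for the preceding level, $\tau<8\theta\rho$. Lemma 1.1 now shows that a center still active after the first pass satisfies
$$\operatorname{vol}W_c\le8(4d)^d(2/3)^m\theta\rho^d<\frac{2^{1-d}}{d!}\theta\rho^d, \tag{2.10}$$
where we fix $m$ so that the second inequality holds.

Choose witnesses at this moment and thin them as in Step 2. Let $y$ be the retained witness of $c$, and let $z$ be another retained witness. By (2.7), $f_c(z)\le-3\theta\rho+\theta\|z-y\|$. Convexity and (2.8) then give
$$y+\rho\nu\in W_c,\qquad\text{where }\nu=\frac{z-y}{\|z-y\|}.$$

We claim that, for fixed $y$, all these directions $\nu$ lie within distance $1/2$ of one subspace $V_y$ of dimension $d-2$. Otherwise we could select directions $\nu_1,\dots,\nu_{d-1}$, each at distance more than $1/2$ from the span of its predecessors. Let $\nu_d$ be a unit vector orthogonal to them. Then $W_c$ would contain the simplex with vertices
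$$y,\quad y+\rho\nu_1,\ \dots,\ y+\rho\nu_{d-1},\quad y+\theta\rho\nu_d.$$
Its volume is at least $2^{1-d}\theta\rho^d/d!$, contrary to (2.10).

Divide the $(d-2)$-dimensional subspaces into $\lesssim1$ classes, within each of which the orthogonal projections differ by at most $1/4$ in norm. Fix a member $V$ of a class. The witnesses whose subspaces lie in that class satisfy $\operatorname{dist}(z-y,V)\le\frac34\|z-y\|$. Lemma 1.2 proves the claim.

*Step 4. The cost of the second passes.* Consider the set
$$W=\{z\in\mathbb B(0,5R):\langle u_i,z-\xi_i\rangle\le10\theta R\text{ for all }i\}.$$
It shrinks with time, across all levels, and always contains every $W_c$. Let $c$ be active with witness $y$, let $z\in W$, and put $\lambda=\rho/(13R)$. Then $\lambda\|z-y\|\le\rho$, and
$$f_c\big(y+\lambda(z-y)\big)\le-3\theta\rho+\lambda(10\theta R+3\theta\rho)\le-2\theta\rho.$$
Thus $y+\lambda(W-y)\subset W_c$. As long as $c$ is active, we have
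$$\operatorname{vol}W_c\le\operatorname{vol}W\le(13\cdot2^\ell)^d\operatorname{vol}W_c. \tag{2.11}$$

Let $w_i$ be the volume of $W$ just before the $i$th proposal. By (2.8), $W$ then contains a ball of radius $\delta/8$, so $w_1/w_i\le(40R/\delta)^d$. If the proposals $i,\dots,i'$ all probe the same center, (2.11) yields $w_{i'}\le(13\cdot2^\ell)^d(2/3)^{i'-i}w_i$. Hence each such block is finite, and
$$i'-i+1\lesssim\ell+1+\log(w_i/w_{i'}).$$

The blocks are disjoint and $\{w_i\}$ is nonincreasing. So the logarithms, summed over all second passes, total at most $d\log(40R/\delta)$. By Steps 2 and 3, the number of proposals is
$$\lesssim\log\frac{40R}\delta+\sum_{\ell=0}^{\ell^*}\Big(2^{\ell(d-1)}+(\ell+1)2^{\ell(d-2)}\Big)\lesssim\log\frac{2R}\delta+2^{\ell^*(d-1)}.$$
Since $2^{\ell^*}\le8\theta R/\delta$, the lemma follows. □

**Theorem 2.4.** *Let $C,A,B,F,T$ be as in Section 1, with $\operatorname{dist}(x_1,\Omega)\le R$. Let $0<\varepsilon\le R$ and $0\le\eta\le\varepsilon/4$. There is a deterministic algorithm which, whenever all $\|e_n\|\le\eta$, finds $x\in C$ with*
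$$\operatorname{Res}(x)\le\varepsilon,\qquad\|x-x_1\|\le\operatorname{dist}(x_1,\Omega)+\varepsilon$$
*in at most $K\big(\log(2R/\varepsilon)+(R\eta/\varepsilon^2)^{d-1}\big)$ steps. Here $K$ depends only on $d,\kappa,k_1$.*

*Proof.* Translate so that $x_1=0$, and let $p=P_\Omega0$. Put
$$\theta=\frac{2\eta}\varepsilon,\qquad\delta=\frac{(1-\kappa)\varepsilon}{12(1+L)}\le\frac\varepsilon{24}.$$
Choose $j_0\ge1$ such that
$$36R^2(k_j-1)\le\frac{(1-\kappa)\varepsilon^2}{2(1+L)^2}\quad\text{for }j=j_0,\ j_0+1. \tag{2.12}$$
We run the rule of Lemma 2.3 and spend one step on each proposal $\xi$. Let $v=P_C\xi$, so that $\|v-p\|\le6R$.

If $\|\xi-v\|\ge\delta$, answer $u=(\xi-v)/\|\xi-v\|$. The projection inequality gives (2.6). Suppose now that $\|\xi-v\|<\delta$. Then (2.6) holds for any unit vector $u$ satisfying
$$\langle u,p-v\rangle\le\theta\|p-v\|-3\delta. \tag{2.13}$$
Obtain $w=J_r(v-rAv+e_n)$ and use the first of the following cases that applies.

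(a) *$\|v-w\|>\varepsilon/2$.* Put $g=v-w$. Squaring $\|w-p\|\le\|v-p\|+\eta$ and using $\eta\le\|g\|/2$, we find
$$\langle g,p-v\rangle\le\eta\|p-v\|-\tfrac12(\|g\|^2-\eta^2)\le\eta\|p-v\|-\tfrac38\|g\|^2.$$
Answer $u=g/\|g\|$, which satisfies (2.13).

(b) *$\|v-T_sv\|>\varepsilon$.* Proceed as in (a), with $T_sv$ in place of $w$.

(c) *$\|v-Tv\|>\varepsilon$.* We have $\|v-Tv\|\le\|v-T^{j_0+1}v\|+L\|v-T^{j_0}v\|$. So $g=v-T^jv$ has norm greater than $\varepsilon/(1+L)$ for some $j\in\{j_0,j_0+1\}$. By (1.1) and (2.12),
$$2\langle g,p-v\rangle\le(k_j-1)\|v-p\|^2-(1-\kappa)\|g\|^2\le-\tfrac12(1-\kappa)\|g\|^2.$$
Answer $u=g/\|g\|$, which again satisfies (2.13).

(d) *None of the above holds.* Since $\|w-Sv\|\le\eta$, we have $\operatorname{Res}(v)\le\varepsilon$. Record $v$ and answer $u=v/\|v\|$, or any unit vector if $v=0$. This answer satisfies (2.13) whenever $\|v\|\ge\|p\|+3\delta$.

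When the rule halts, some answer violates (2.6) at $p$. Therefore some recorded point has norm less than $\|p\|+3\delta$. Return a recorded point of least norm. Lemma 2.3 gives the bound on the number of steps. □

**Theorem 2.5.** *There is a deterministic algorithm such that, for all data as in Section 1 with $\operatorname{dist}(x_1,\Omega)\le R$ and all errors with $\sum\|e_n\|<\infty$,*
$$x_n\to P_\Omega x_1\qquad\text{and}\qquad\operatorname{Res}(x_n)=o(n^{-\gamma}).$$
*The algorithm uses the norms supplied in (1.3), but needs no bound on their sum.*

*Proof.* The algorithm works in stages $j=1,2,\dots$, with $\varepsilon_j=2^{-j}R$. Stage $j$ consists of attempts indexed by $b=j,2j,4j,\dots$. Attempt $b$ runs the method of Theorem 2.4 afresh, with
$$\varepsilon=\varepsilon_j,\qquad\eta=\min\{\varepsilon_j/4,\ \varepsilon_j^2\,b^{1/(d-1)}/R\}.$$
A step with $\|e_n\|>\eta$ is discarded and repeated. The attempt is abandoned once $b$ steps have been discarded. The first attempt that is not abandoned ends the stage and supplies its output. By Theorem 2.4, attempt $b$ uses $O(b)$ steps.

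Let $E_j$ be the sum of $\|e_n\|$ over all steps from the start of stage $j$ onward. An abandoned attempt has $b\eta<E_j$, and so
$$b<\max\big\{4E_j/\varepsilon_j,\ (RE_j/\varepsilon_j^2)^{(d-1)/d}\big\}.$$
Hence every stage ends, and $E_j\to0$. Since $1/\gamma=2(d-1)/d\ge1$, the length of stage $j$ is
$$O\Big(j+\frac{E_j}{\varepsilon_j}+\Big(\frac{RE_j}{\varepsilon_j^2}\Big)^{(d-1)/d}\Big)=o\big(\varepsilon_j^{-1/\gamma}\big).$$

Let $x_{n+1}$ be the output of the last stage completed within $n$ steps, or $x_1$ if there is none. If that stage is $j$, then $n$ is at most the total length of stages $1,\dots,j+1$. This total is $o(\varepsilon_j^{-1/\gamma})$, because $\varepsilon_j^{-1/\gamma}$ grows geometrically. It follows that $n^\gamma\operatorname{Res}(x_{n+1})\le n^\gamma\varepsilon_j\to0$.

Finally, $\limsup\|x_n-x_1\|\le\operatorname{dist}(x_1,\Omega)$. So $\{x_n\}$ is bounded, and each of its cluster points is a point of $\Omega$ nearest to $x_1$. Therefore $x_n\to P_\Omega x_1$. □

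Combining Theorems 2.1 and 2.4 gives the optimal number of steps.

**Corollary 2.6.** *Fix $d\ge2$, $\kappa$ and $\{k_n\}$, and let $\alpha=r=s=1$. Let $0<\varepsilon\le R/64$ and $0\le\eta\le\varepsilon/4$. The least number of steps that guarantees residual at most $\varepsilon$ under errors of norm at most $\eta$ lies between two positive constant multiples of (1.5). The same holds for randomized algorithms that succeed with probability at least $1/2$.*

Thus the logarithmic cost of exact computation is retained precisely when
$$\eta=O\big(\varepsilon^2R^{-1}\log^{1/(d-1)}(R/\varepsilon)\big).$$
At $\eta=\varepsilon/4$ the cost has order $(R/\varepsilon)^{d-1}$, as for fixed points of general Lipschitz mappings.

The same order holds for a pair of nonexpansive mappings.

**Corollary 2.7.** *Fix $d\ge2$, and let $0<\varepsilon\le R/64$ and $0\le\eta\le\varepsilon/4$. Consider nonexpansive mappings $S_1,S_2$ on $\mathbb R^d$ with a common fixed point in $\mathbb B(0,R)$, both evaluated with errors of norm at most $\eta$. The worst-case number of evaluations needed to find $x$ with $\max_i\|x-S_ix\|\le\varepsilon$ has order (1.5).*

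*Proof.* For the lower bound, take $S_1=I-A$ and $S_2=T_1$ in Theorem 2.1. For the upper bound, follow the proof of Theorem 2.4 with $C=H$ and $T=I$, applying case (a) to each of the two mappings. □

**Remark 2.8.** For $d\ge3$, the loss comes from having to solve two problems at once. Take $\eta=c\varepsilon/\log(R/\varepsilon)$ with a small absolute constant $c>0$. By (1.4), $O(R/\varepsilon)$ evaluations suffice to make $\|Ax\|\le\varepsilon$ in any model problem. By Theorem 2.1, also requiring $\|x-T_1x\|\le\varepsilon$ raises the cost to at least a constant multiple of $\big(R/(\varepsilon\log(R/\varepsilon))\big)^{d-1}$. Yet in the examples giving this bound, $EP(F)$ is a known hyperplane that already contains the only zero of $A$.
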